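# Multiclass Calibration Decision Loss: Efficient Algorithms and a Matroid Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibration decision loss ($\mathsf{CDL}$) of a predictor, relative to a family $\mathcal K$, is the most that a decision maker can gain by applying a post-processing from $\mathcal K$. Gopalan, Stavropoulos, Talwar and Tankala determined when it is tractable for binary labels. They asked for an efficient and meaningful version when the number of labels $k$ is large.

We give one. Our decision makers choose a shortlist of labels under a constraint, with arbitrary label costs and exact best responses. For $k=2$ these tasks generate all bounded proper losses. The family $\mathcal K$ may contain all of vector scaling.

- **Auditing and omniprediction.** For every fixed accuracy $\varepsilon$, both take time polynomial in $k$, on every distribution. This holds simultaneously for all cost-weighted classification tasks, all top-$r$ tasks, and all matroid constraints of bounded rank. For classification the time is $(k/\varepsilon)^{O(1/\sqrt\varepsilon)}$. This exponent is optimal among auditors that query weighted calibration errors.
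- **A dichotomy.** Every constraint that is not a matroid forces such auditors to have complexity $2^{\Omega(\sqrt k)}$ at constant accuracy. For unrestricted auditors, it makes the problem as hard as agnostically learning conjunctions.
- **No regret is easier than indistinguishability.** For two labels, $\mathsf{CDL}$ is quadratically equivalent to a weight-restricted calibration error. With more labels this fails. For top-$r$ tasks, the weight-restricted error is hard to audit at constant accuracy under the random XOR assumption, although $\mathsf{CDL}$ is easy.

## 1 Introduction

A classifier with $k$ labels reports a vector $p$ in the simplex $\Delta_k$, and its users turn that vector into decisions. One user picks the most likely label. Another weighs each diagnosis by the cost of missing it. A third displays ten items, at most two from any category. If the predictor is perfectly calibrated, none of them can gain by post-processing $p$ first [FV98].

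Real predictors are miscalibrated, and the usual remedies are temperature scaling, per-label logit adjustment and vector scaling [GPSW17]. This raises two problems. *Auditing* asks us to certify that no user would gain from any such remedy. *Omniprediction* [GKRSW22] asks for one post-processing that serves each user as well as that user's best remedy.

### 1.1 Multiclass Calibration From Indistinguishability

The standard approach to both problems is to show that the relevant decision rules cannot tell real labels from labels drawn from $p$ [GHKRW23]. This is efficient when the rules come from an explicit list of polynomial size [NRRX25]. For richer families there are serious barriers.

1. Decision calibration needs only $\mathrm{poly}(k)$ samples [ZKSME21], but auditing it is as hard as agnostically learning halfspaces [GHR24]. The $k^{O(1/\varepsilon)}$-time algorithm of [GHR24] replaces the sharp thresholds of best responses by Lipschitz functions.
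2. The multiclass omnipredictors of [HTY26, ROK26] use a number of samples exponential in $k$.
3. For the class of all bounded proper losses, no finite sample suffices for omniprediction once $k\ge3$ [ROK26]. Some restriction on the losses is therefore necessary.

### 1.2 Multiclass Calibration From No Regret

Hu and Wu [HW24] proposed measuring miscalibration directly by the gain from post-processing. Gopalan, Stavropoulos, Talwar and Tankala [GSTT25] restricted the post-processings to a family $\mathcal K$ and developed the binary theory. They reduced auditing and omniprediction to agnostically learning the thresholds of $\mathcal K$. They also proved that the resulting measure is quadratically equivalent to a weight-restricted calibration error. They left the multiclass case open, noting that weight-restricted calibration becomes much harder there.

Even for the 0-1 loss alone, competing with vector scaling is difficult. Suppose $p$ is uniform on a set of available labels. The problem then includes competing with the best ranking of sleeping experts [KNS10] when exactly one expert is correct. A fully polynomial algorithm for that problem would learn DNF formulas [KS14, EWLK21]. Available sets of size two can be handled [HKS12]. For sets of size $K$, the best polynomial-time guarantee we know of loses a factor $O(\log K)$ in the error [EWLK21].

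**Our work.** We address three questions.

1. Is there a multiclass $\mathsf{CDL}$, with exact best responses and standard post-processings, that can be audited and repaired in time polynomial in $k$?
2. Which decision problems allow this?
3. Does the equivalence with weight-restricted calibration extend beyond two labels?

The answer to the third question is no, and this is what makes a positive answer to the first possible. We bound regret without showing that the decision rules are fooled. Among shortlist problems, the answer to the second question is the class of matroids.

## 2 Overview of Our Results

### 2.1 Definitions

Let $J$ be a distribution over $(p,y)\in\Delta_k\times[k]$, where $k\ge 2$. We identify $y$ with its one-hot vector and write $\mathsf{ECE}(J)=\mathbb E\,\|\mathbb E[y\mid p]-p\|_1$.

**Definition 2.1 (Shortlist Tasks).** A *constraint* is a nonempty family $\mathcal I$ of sets that is closed under taking subsets. A *task* consists of a constraint $\mathcal I$ on $[k]$ and costs $w\in[0,1]^k$.

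Given $q\in\Delta_k$, the decision maker chooses the set $S(q)\in\mathcal I$ maximizing $\sum_{i\in S}w_iq_i$. Ties go to the lexicographically largest indicator vector. The payoff vector, the value and the loss are
$$u_i(q)=w_i\mathbf 1[i\in S(q)],\qquad G(q)=\langle u(q),q\rangle,\qquad \ell(q,y)=w_y\mathbf 1[y\notin S(q)].$$

Each such loss is proper. We study three families, each containing all cost vectors $w$. The last column gives the exponent in our running time.

| Family $\mathcal L$ | Constraints | $D_{\mathcal L}(\varepsilon)$ |
|---|---|---|
| $\mathcal L_{\rm cls}$ | at most one label | $\varepsilon^{-1/2}$ |
| $\mathcal L_{\rm top}$ | at most $r$ labels, for every $r\in[k]$ | $\varepsilon^{-3/2}\log(1/\varepsilon)$ |
| $\mathcal L_r$ | every matroid of rank at most $r\in[k]$ | $r/\varepsilon$ |

Our guarantees pass to mixtures of losses. Thus $\mathcal L_{\rm top}$ covers every cost-weighted ranking metric with a nonincreasing position discount in $[0,1]$, such as reciprocal rank and discounted cumulative gain.

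**Definition 2.2 (CDL, Auditing, Omniprediction).** Let $\mathcal K$ be a family of maps $\Delta_k\to\Delta_k$ that contains the identity. Following [GSTT25], let
$$\mathsf{CDL}_{\mathcal L,\mathcal K}(J)=\sup_{\ell\in\mathcal L,\ \kappa\in\mathcal K}\mathbb E[\ell(p,y)-\ell(\kappa(p),y)].$$
An *$\varepsilon$-auditor* rejects if this exceeds $\varepsilon$ and accepts if $\mathsf{ECE}(J)=0$, each with probability at least $2/3$. A map $g$ is an *$\varepsilon$-omnipredictor* if $\mathbb E\,\ell(g(p),y)\le\mathbb E\,\ell(\kappa(p),y)+\varepsilon$ for all $\ell\in\mathcal L$ and $\kappa\in\mathcal K$.

For $k=2$ and $w=(v,1-v)$, the function $2\ell(q,y)-w_y$ is the V-shaped loss at $v$. So for two labels, $\mathsf{CDL}_{\mathcal L_{\rm cls},\mathcal K}$ is within a factor of two of the measure of [GSTT25], which ranges over all bounded proper losses.

In our setting, pairwise comparisons play the role that thresholds play in the binary theory. Write $j\succ_{w,q}i$ if $w_jq_j>w_iq_i$, or if these are equal and $j<i$.

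**Definition 2.3 (Pairwise Enumerability).** The family $\mathcal K$ is *pairwise enumerable* if, for all $i\ne j$, some class $\mathcal C_{ij}$ of efficiently computable Boolean functions has two properties:

- It contains $p\mapsto\mathbf 1[j\succ_{w,\kappa(p)}i]$ for all $w$ and all $\kappa\in\mathcal K$.
- Given $n$ points, one can list in time $\mathrm{poly}(k,n)$ members of $\mathcal C_{ij}$ that realize all of its labelings of those points.

We count operations on real numbers, including logarithms, at unit cost. The main example is *vector scaling*,
$$\mathsf{VS}=\{\kappa:\ \kappa(p)_i\propto c_i\,p_i^{\beta_i},\ \ c_i,\beta_i>0\},$$
which includes temperature scaling and logit adjustment.

This family is pairwise enumerable. When $p_ip_j>0$, a comparison is either constant or a halfplane in $(\log p_i,\log p_j)$. Otherwise it depends only on which of $p_i,p_j$ vanish.

### 2.2 Auditing and Omniprediction

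**Theorem 2.4 (Main).** Let $\mathcal K$ be pairwise enumerable and let $\mathcal L$ be a family in the table. Let $\varepsilon\in(0,1/2]$ and $D=D_{\mathcal L}(\varepsilon)$. There is an algorithm with time and sample complexity $(k/\varepsilon)^{O(D)}$ that, for every $J$, does both of the following with probability at least $0.9$.

1. It outputs an $\varepsilon$-omnipredictor $g$. Moreover, $(g(p),y)$ has $\mathsf{CDL}_{\mathcal L,\mathcal K}\le\varepsilon$, and its squared loss is at most that of $(p,y)$.
2. It rejects if $\mathsf{CDL}_{\mathcal L,\mathcal K}(J)>\varepsilon$ and accepts if $\mathsf{ECE}(J)\le\varepsilon/10$.

The algorithm is told neither the costs nor the constraint. It needs no margin condition, no added noise and no bound on the scaling parameters.

For an arbitrary family $\mathcal K$, we obtain a reduction to learning problems that each involve a number of labels independent of $k$.

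**Theorem 2.5 (Reduction to Few Labels).** The conclusions of Theorem 2.4 hold for every $\mathcal K$, given $(k/\varepsilon)^{O(D)}$ calls at accuracy $(\varepsilon/k)^{O(D)}$ to agnostic learners for the classes
$$\mathsf{and}_{i,T}(\mathcal K)=\Big\{p\mapsto\prod_{j\in T}\mathbf 1[j\succ_{w,\kappa(p)}i]\ :\ w\in[0,1]^k,\ \kappa\in\mathcal K\Big\},\qquad |T|=O(D).$$

For the 0-1 loss, any fixed multiplicative slack makes the running time polynomial in $1/\varepsilon$ as well. Let $\mathrm{err}(\kappa)=\Pr[\arg\max\kappa(p)\ne y]$.

**Theorem 2.6 (Approximation Scheme).** Let $\mathcal K$ be pairwise enumerable and let $\gamma,\varepsilon\in(0,1)$. In time $(k/\gamma\varepsilon)^{O(1/\sqrt\gamma)}$ one can find, with probability at least $0.9$, a map $g$ with
$$\mathrm{err}(g)\le(1+\gamma)\inf_{\kappa\in\mathcal K}\mathrm{err}(\kappa)+\varepsilon.$$

For i.i.d. data, this improves the factor $O(\log K)$ of [EWLK21] to $1+\gamma$. Their algorithm also works online, a setting we do not study.

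**Proof sketch.** Suppose a competitor ranks the labels and picks the first. The event that label $i$ is first is a conjunction of $k-1$ comparisons, which has no approximation of constant degree.

We instead bound it from above by a polynomial in the *predicted mass ranked above $i$*. This polynomial equals $1$ at zero and decays beyond mass $\varepsilon$. It may credit the competitor with many labels that were never picked. Yet under the predicted distribution, the total credit exceeds the *optimal* payoff $G$ by only $O(\varepsilon)$. A second polynomial bounds our own payoff from below. Regret is small once these two polynomials are fooled.

Several ingredients come from earlier work. One-sided polynomial approximation is used in pseudorandomness [Baz09] and reliable learning [KT14]. Low-degree calibration tests appear in [GKSZ22, GHR24], and the boosting procedure follows [HKRR18]. Our matroid certificate adapts the sampling argument of [KKT95, Kar98].

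### 2.3 A Dichotomy and the Optimal Exponent

Fix a constraint $\mathcal I$ on a finite set of *categories*. Assign each of the $k$ labels to a category. Call a shortlist feasible if its labels have distinct categories and these categories form a member of $\mathcal I$. Let $\mathcal L_{\mathcal I}$ contain the resulting tasks, over all assignments and all costs.

A *calibration query* of tolerance $\tau$ specifies $\phi:\Delta_k\to[-1,1]^k$ and receives $\mathbb E\langle\phi(p),y-p\rangle$ up to error $\tau$. A *query auditor* accesses $J$ only in this way. If it makes $M$ queries, its *cost* is $M/\tau^2$.

Call predictions *discrete* if their coordinates lie in a known set of $\mathrm{poly}(k)$ values. For $\mathsf{VS}$ and discrete predictions, our method gives a query auditor of cost $(k/\varepsilon)^{O(D)}$ (Remark 5.2). All our query lower bounds hold for discrete predictions.

**Theorem 2.7 (Matroid Dichotomy).** Consider auditing $\mathsf{CDL}_{\mathcal L_{\mathcal I},\mathsf{VS}}$.

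1. If $\mathcal I$ is a matroid, then for every fixed $\varepsilon$ there is a $\mathrm{poly}(k)$-time $\varepsilon$-auditor. For discrete predictions there is a query $\varepsilon$-auditor of cost $\mathrm{poly}(k)$.
2. If $\mathcal I$ is not a matroid, then for some fixed $\varepsilon>0$ every query $\varepsilon$-auditor has cost $2^{\Omega(\sqrt k)}$. Moreover, polynomial-time $\varepsilon$-auditors of any kind, for every fixed $\varepsilon$, would give distribution-free polynomial-time agnostic learners for conjunctions at every fixed excess error.

The fastest published algorithm we know of for that learning problem takes time $2^{\tilde O(n^{1/3})}$ [DKR25].

**Theorem 2.8 (Optimal Exponent).** Let $\varepsilon\le1/20$ and $k\ge4/\varepsilon$. Relative to $\mathsf{VS}$, every query $\varepsilon$-auditor has cost at least $\frac13(\varepsilon k)^{\Omega(1/\sqrt\varepsilon)}$, even for the 0-1 loss alone.

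So for $k\ge\varepsilon^{-2}$ and discrete predictions, the query cost of auditing $\mathcal L_{\rm cls}$ is $k^{\Theta(1/\sqrt\varepsilon)}$.

### 2.4 Calibration Decision Loss and Weight-Restricted Calibration

The indistinguishability approach would control
$$\mathsf{CE}_{\mathcal L,\mathcal K}(J)=\sup_{\ell\in\mathcal L,\ \kappa\in\mathcal K}\mathbb E\langle u(\kappa(p)),y-p\rangle,$$
where $u$ is the payoff vector of $\ell$. For two labels and valid post-processing classes, the results of [GSTT25] give $\mathsf{CE}\lesssim\sqrt{\mathsf{CDL}}$.

**Theorem 2.9 (Separation).**

1. For $k=4$, $\mathsf{CDL}_{\mathcal L_{\rm cls},\mathsf{VS}}$ can be arbitrarily small while $\mathsf{CE}_{\mathcal L_{\rm cls},\mathsf{VS}}\ge1/5$.
2. Distinguishing $\mathsf{ECE}=0$ from $\mathsf{CE}_{\mathcal L_{\rm cls},\mathsf{VS}}\ge1/9$ has query cost $2^{\Omega(\sqrt k)}$.
3. Under the random XOR assumption, no polynomial-time algorithm distinguishes $\mathsf{ECE}=0$ from $\mathsf{CE}_{\mathcal L_{\rm top},\mathsf{VS}}\ge1/12$.

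Some restriction on $\mathcal K$ is also needed in Theorem 2.4. Under the same assumption, full matrix scaling is intractable (Proposition 7.1).

### Summary

Relative to vector scaling, multiclass $\mathsf{CDL}$ is tractable at every fixed accuracy for the greedy decision problems above. Among shortlist constraints, tractability ends at matroids. The dichotomy and the optimal exponent are unconditional for query auditors. For unrestricted algorithms, our hardness results are reductions. We do not know the optimal exponents for $\mathcal L_{\rm top}$ and $\mathcal L_r$.

## 3 Preliminaries

**Matroids.** Given a matroid task and a total order $\succ$ on $[k]$, define the greedy payoff vector
$$u^\succ_i=w_i\,\mathbf 1\big[i\notin\mathrm{span}\{j:j\succ i\}\big].$$
Then $u(q)=u^{\succ_{w,q}}$. To see this, add $t^j$ to each weight $w_jq_j$, for a small $t>0$. This implements our tie-breaking and makes the weights positive and distinct, so the greedy algorithm finds the optimum. All tasks in the table are matroid tasks.

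**Fact 3.1 ([Sch03, Theorem 39.1]).** If a constraint $\mathcal I$ is not a matroid, then there are a set $C$ and distinct $a,b,c\notin C$ such that
$$C+a\in\mathcal I,\qquad C+b+c\in\mathcal I,\qquad C+a+b\notin\mathcal I,\qquad C+a+c\notin\mathcal I.$$

**Polynomials.** The *weight* of a polynomial is the sum of the absolute values of its coefficients. A univariate polynomial of degree $d\ge1$ that is bounded by $1$ on $[0,1]$ has weight $2^{O(d)}$. This follows by expanding it in shifted Chebyshev polynomials.

**Lemma 3.2 (Step Polynomials).** Let $0\le t_0<t_1\le1$ and $\delta\in(0,1/2]$. There is a polynomial $A:[0,1]\to[0,1]$ of degree $O\big(\frac{\sqrt{t_1}}{t_1-t_0}\log\frac1\delta\big)$ with $A\ge1-\delta$ on $[0,t_0]$ and $A\le\delta$ on $[t_1,1]$.

*Proof.* Let $f$ equal $3/4$ on $[0,t_0]$ and $1/4$ on $[t_1,1]$, and be linear in between. The even periodic function $\vartheta\mapsto f(\sin^2(\vartheta/2))$ has Lipschitz constant at most $L=\sqrt{t_1}/(t_1-t_0)$.

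By Jackson's theorem, it is within $1/8$ of a cosine polynomial of degree $O(L)$. That is a polynomial of the same degree in $\sin^2(\vartheta/2)$. Compose it with the polynomial that maps a coin's bias to the probability of a majority of heads in $O(\log(1/\delta))$ tosses. ∎

**Nets.** A *$\nu$-net* for a Boolean class is a list of functions such that each member of the class disagrees with some listed function with probability at most $\nu$.

Suppose the class has $\mathrm{poly}(k,n)$ labelings on any $n$ points. Then representatives of its labelings on $n=\mathrm{poly}(k,1/\nu,\log(1/\beta))$ random points form a $\nu$-net with probability at least $1-\beta$. This is the double sampling bound of [BEHW89], applied to symmetric differences.

**Refutation.** Let $\mathcal F$ be a class of functions $\{0,1\}^n\to\{0,1\}$. A *$\gamma$-refuter* receives samples $(x,\zeta)\in\{0,1\}^n\times\{\pm1\}$. With probability at least $2/3$, it accepts if $\mathbb E[\zeta\mid x]=0$, and rejects if $\mathbb E[\zeta f(x)]\ge\gamma$ for some $f\in\mathcal F$.

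**Fact 3.3 ([Vad17, KL18]).** A polynomial-time refuter gives a polynomial-time learner with error at most $1/2-1/\mathrm{poly}(n)$ on every distribution that the refuter must reject. If polynomial-time $\gamma$-refuters exist for every fixed $\gamma$, then $\mathcal F$ is agnostically learnable in polynomial time to every fixed excess error.

These works measure correlation with $2f-1$. The two conventions are interchangeable up to a constant factor in $\gamma$, since $\mathbb E\zeta$ can be estimated.

The *random XOR assumption* is Assumption 1.1 of [Dan16]. It asserts that there are constants $c>0$ and $\eta_0\in(0,1/2)$ with the following property. For every $K$, it is hard to distinguish a random $K$-XOR formula with $n^{c\sqrt K\log K}$ constraints from one of value at least $1-\eta_0$.

**Fact 3.4 ([Dan16, Theorem 1.4]).** Under this assumption, no polynomial-time learner attains error $1/2-1/\mathrm{poly}(n)$ on all distributions over the Boolean cube for which some halfspace with polynomially bounded integer weights has error at most $1/10$.

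Daniely states this for halfspaces with inverse-polynomial margin. Scaling and rounding gives integer weights.

## 4 Polynomial Certificates for Regret

Fix $\delta\in(0,1/2]$, and let $H=\{1\}\cup\{\delta/r:r\in[k]\}$ be the set of *scales*. For $\eta\in H$, $q\in\Delta_k$ and a total order $\succ$, define
$$\pi_j(q)=\min(1,q_j/\eta),\qquad z^i_j(q,\succ)=\pi_j(q)\,\mathbf 1[j\succ i].$$
The vector $z^i$ lies in $Z_\eta=\{z\in[0,1]^k:\sum_jz_j\le1/\eta\}$. It stays in $Z_\eta$ if the comparison bits are replaced by arbitrary bits. We will also use the identity
$$q_j=\pi_j(q)\max(q_j,\eta).\tag{4.1}$$

**Lemma 4.1 (Certificates).** For each family $\mathcal L$ in the table, there are $d=O(D_{\mathcal L}(\delta))$ and $1\le B\le k^{O(d)}$ with the following property. Every task in $\mathcal L$ has a scale $\eta\in H$, a threshold $\theta>0$, and polynomials $P_i^+,P_i^-$ for $i\in[k]$. These have degree at most $d$, weight at most $B$, and magnitude at most $2$ on $Z_\eta$. For every $q$ and every total order $\succ$, the vectors
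$$\psi_i^+(q,\succ)=P_i^+\big(z^i(q,\succ)\big),\qquad \psi_i^-(q)=\mathbf 1[w_iq_i\ge\theta]\,P_i^-\big(z^i(q,\succ_{w,q})\big)$$
satisfy
$$\begin{aligned}
&\text{(U1)}\ \ \psi_i^+\ge u_i^\succ-\delta\ \text{ for all } i, &\qquad&\text{(U2)}\ \ \langle\psi^+,q\rangle\le G(q)+4\delta,\\
&\text{(L1)}\ \ \psi_i^-\le u_i(q)+\delta\ \text{ for all } i, &&\text{(L2)}\ \ \langle\psi^-,q\rangle\ge G(q)-4\delta.
\end{aligned}$$

The key point is that (U2) compares $\psi^+$ with the optimal value $G(q)$. An ordinary sandwiching polynomial would be compared with $\langle u^\succ,q\rangle$, which can be much smaller.

We prove the lemma for each family in turn. Throughout, $v_i=w_iq_i$, $\pi_i=\pi_i(q)$ and $G=G(q)\le1$.

### 4.1 Matroids of Rank at Most $r$

Set $\eta=\theta=\delta/r$. For $z\in[0,1]^k$, let the random set $R_z$ contain each $j$ independently with probability $z_j$. Define the multilinear polynomial
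$$F_i(z)=\Pr[i\notin\mathrm{span}(R_z)].$$
We first check the four inequalities for $P_i^\pm=w_iF_i$, and then reduce the degree.

**The upper certificate.** The set $R_{z^i}$ contains only labels above $i$. Hence $w_iF_i(z^i)\ge u_i^\succ$.

Now draw $R=R_\pi$, and let $I$ be the independent set obtained by running the greedy algorithm on $R$ in the order $\succ$. Label $i$ joins $I$ exactly when it lies in $R$ and is not spanned by the members of $R$ above it. These two events are independent, so $\Pr[i\in I]=\pi_iF_i(z^i)$. By (4.1),
$$\sum_iv_iF_i(z^i)=\mathbb E\sum_{i\in I}w_i\max(q_i,\eta)\le G+r\eta=G+\delta.$$

**The lower certificate.** Suppose $v_i\ge\eta$. Every $j\succ_{w,q}i$ has $q_j\ge v_j\ge\eta$, and so $\pi_j=1$. Thus $w_iF_i(z^i)=u_i(q)$. If $v_i<\eta$, then $\psi_i^-=0\le u_i(q)$. The labels of $S(q)$ with $v_i<\eta$ have total value at most $r\eta$. Therefore $\langle\psi^-,q\rangle\ge G-\delta$.

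**Reducing the degree.** By Möbius inversion, the coefficient of $\prod_{j\in T}z_j$ in $F_i$ has magnitude at most $2^{|T|}$. On $Z_\eta$, the terms of degree $t$ therefore have total magnitude at most
$$\frac{(2/\eta)^t}{t!}\le\Big(\frac{2e}{\eta t}\Big)^t.$$
Truncating at degree $d=\lceil4er/\delta\rceil$ changes $F_i$ by at most $2^{-d}\le\delta$. Let $P_i^\pm$ be $w_i$ times this truncation. Its weight is at most $(2k+1)^d$ and its magnitude is at most $1+\delta$. Each of the four inequalities loses at most $\delta$. ∎

### 4.2 Cost-Weighted Classification

Set $\eta=1$, $\theta=\delta$ and $m=\lceil\delta^{-1/2}\rceil$. The Fejér kernel gives a polynomial $Q$ of degree $m-1$ with
$$Q(\sin^2\vartheta)=\frac{\sin^2(m\vartheta)}{m^2\sin^2\vartheta}.$$
It satisfies $Q(0)=1$ and $0\le Q(s)\le\min(1,\delta/s)$ on $[0,1]$. Writing $s=\sum_jz_j$, define
$$P_i^+=w_i(1-s)^2Q(s)^2,\qquad P_i^-=w_i(1-s/\delta)\,Q(s)^3.$$
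On $[0,1]$, both have magnitude at most $w_i\rho(s)$, where $\rho(s)=\min(1,\delta^2/s^2)$. This gives the required bounds on magnitude and weight, with degree $O(m)$. The function $\rho$ is nonincreasing, and $\int_0^\infty\rho=2\delta$.

Number the labels in the order under consideration, best first. Let $s_i=\sum_{j<i}q_j$ and $V_i=\sum_{j<i}v_j\le s_i$. Here $G=\max_iv_i$.

**The upper certificate.** We have $\psi_1^+=w_1$ and $\psi^+\ge0$. So (U1) holds with no slack. Since $v_i=V_{i+1}-V_i\le G$,
$$v_i\rho(s_i)\le v_i\rho(V_i)\le\int_{V_i}^{V_{i+1}}\rho\ +\ G\big(\rho(V_i)-\rho(V_{i+1})\big).$$
Summing over $i$ gives
$$\langle\psi^+,q\rangle\le G+2\delta.\tag{4.2}$$

**The lower certificate.** Now $G=v_1\ge v_2\ge\cdots$. If $G<\delta$, then $\psi^-=0$ and both claims hold.

Otherwise $\psi_1^-=w_1$. For $i\ge2$ we have $s_i\ge v_1\ge\delta$, so $\psi_i^-\le0$. This proves (L1). Also, for $i\ge2$,
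$$q_i|\psi_i^-|\le v_i\rho(s_i)\le v_{i-1}\rho(V_i)\le\int_{V_{i-1}}^{V_i}\rho.$$
Hence $\langle\psi^-,q\rangle\ge G-2\delta$. ∎

### 4.3 Top-$r$ Lists of Every Length

Set $\eta=\theta=\delta/r$. Apply Lemma 3.2 and rescale to the interval $[0,r/\delta]$. This gives polynomials $A^\pm$ with values in $[0,1]$ such that

- $A^+\ge1-\delta$ on $[0,r-1]$, and $A^+\le\delta$ on $[r-1+\delta r,\ r/\delta]$;
- $A^-\ge1-\delta$ on $[0,r-\delta r]$, and $A^-\le\delta$ on $[r,\ r/\delta]$.

In both applications, $t_1\le2\delta$ and $t_1-t_0=\delta^2$. The degree is therefore $O(\delta^{-3/2}\log(1/\delta))$, whatever the value of $r$. Let $P_i^\pm=w_iA^\pm(\sum_jz_j)$, which has the required weight and magnitude. Write $s_i=\sum_jz^i_j$.

**The upper certificate.** Each of the first $r$ labels has $s_i\le r-1$. This proves (U1).

The set $W=\{i:s_i<r-1+\delta r\}$ is an initial segment of $\succ$. Considering its last element gives $\sum_{i\in W}\pi_i\le(1+\delta)r$. So the vector $\pi\mathbf 1_W/(1+\delta)$ is a convex combination of indicators of sets of size at most $r$. By (4.1),
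$$\sum_{i\in W}v_i=\sum_{i\in W}\pi_iw_i\max(q_i,\eta)\le(1+\delta)(G+r\eta)\le G+3\delta.$$
Labels outside $W$ contribute at most $\delta$ to $\langle\psi^+,q\rangle$. This proves (U2).

**The lower certificate.** If $v_i\ge\eta$, then $s_i$ is exactly the number of labels above $i$, as in Section 4.1. For such a label outside $S(q)$ we have $s_i\ge r$. This proves (L1).

The first $\lfloor(1-\delta)r\rfloor+1\le r$ labels have total value at least $(1-\delta)G$. Those among them with $v_i<\eta$ account for at most $\delta$. Each of the others has $A^-(s_i)\ge1-\delta$. Since $\psi^-\ge0$,
$$\langle\psi^-,q\rangle\ge(1-\delta)\big((1-\delta)G-\delta\big)\ge G-3\delta.$$
This completes the proof of Lemma 4.1. ∎

## 5 Computationally Efficient Auditing and Omniprediction

There are infinitely many certificates, but each is close to a combination, of bounded weight, of tests from one short list. We learn a map that passes those tests.

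### 5.1 The Algorithm

For a map $g:\Delta_k\to\Delta_k$, let $\mathcal C(g)$ consist of the following functions of $p$:

- $f(p)$ and $f(g(p))$, for $f\in\bigcup_{i\ne j}\mathcal C_{ij}$;
- $\mathbf 1[p_i\ge t]$ and $\mathbf 1[g_i(p)\ge t]$, for $i\in[k]$ and $t\in\mathbb R$.

Given the values of $g$ on $n$ points, the labelings of those points by $\mathcal C(g)$ can be listed in time $\mathrm{poly}(k,n)$.

**Algorithm 1.** The parameters are $\delta,\xi\in(0,1/2]$. Take $d$ and $B$ from Lemma 4.1, and set $\tau=\xi/(kB)$. Start with $g(p)=p$ and repeat the following steps, using fresh samples each time.

1. Build a $(\xi/k^2)$-net $\mathcal N$ for $\mathcal C(g)$, and add the constant $1$ to it.
2. Form the tests
$$\phi(p)=f_0(p)\prod_{l=1}^t\pi_{j_l}(q)\,f_l(p)$$
for all $0\le t\le d$, $j_l\in[k]$, $f_l\in\mathcal N$, $\eta\in H$ and $q\in\{p,g(p)\}$. For each $j$, add the tests $\mathrm{sign}(g_j(p)-p_j)$ and $\mathbf 1[j=\arg\max g(p)]$.
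3. For every test $\phi$ and label $i$, estimate $\mathbb E[\phi(p)(y_i-g_i(p))]$ to within $\tau/4$.
4. If all estimates have magnitude at most $3\tau/4$, return $g$. Otherwise take a larger one, with sign $\sigma$. Replace $g(p)$ by the Euclidean projection of $g(p)+\frac{\sigma\tau}{2}\phi(p)e_i$ onto $\Delta_k$.

Below we abbreviate $g(p)$ to $g$.

**Lemma 5.1.** With probability at least $0.95$, Algorithm 1 stops in time $(k/\delta\xi)^{O(d)}$, and its output has the following properties.

- Its squared loss is at most that of $p$.
- Every test $\phi$ of the last round satisfies $|\mathbb E[\phi(p)(y_i-g_i)]|\le\tau$ for all $i$.
- For every task in $\mathcal L$, every $\kappa\in\mathcal K$ and all $q,q'\in\{p,g\}$, both $\psi=\psi^+(q,\succ_{w,\kappa(q')})$ and $\psi=\psi^-(q)$ satisfy
$$|\mathbb E\langle\psi,y-g\rangle|\le9\xi.\tag{5.1}$$

*Proof.* Let steps 1 and 3 each fail with probability at most $\tau^2/500$ per round. Suppose neither fails in the first $8/\tau^2+1$ rounds, which has probability at least $0.95$.

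An update uses a test whose true correlation is at least $\tau/2$ in the direction $\sigma$. Projection cannot increase the distance to $y$. So each update lowers $\mathbb E\|y-g\|_2^2$ by at least $\tau^2/2-\tau^2/4=\tau^2/4$. This quantity starts at no more than $2$, so there are at most $8/\tau^2$ updates. The first two properties follow.

We have $1/\tau=k^{O(d)}/\xi$ and $d\le\mathrm{poly}(k/\delta)$. Hence $|\mathcal N|=\mathrm{poly}(k/\delta\xi)$, and each round has $(k|\mathcal N|)^{O(d)}$ tests. We evaluate $g$ by replaying the updates. This gives the running time.

For (5.1), note that $\psi$ is computed from $q$, at most $k(k-1)$ comparison bits, and at most $k$ threshold bits. Each bit is a function in $\mathcal C(g)$. Replace each by its neighbor in $\mathcal N$, and call the result $\hat\psi$. Then $\hat\psi=\psi$ except with probability $\xi$.

The new bits need not describe a total order, but the arguments of the polynomials remain in $Z_\eta$. Both vectors are therefore bounded by $2$ in every coordinate. Since $\|y-g\|_1\le2$, the replacement changes the expectation by at most $8\xi$.

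Finally, each $\hat\psi_i$ is a linear combination of tests whose coefficients have total magnitude at most $B$. Hence $|\mathbb E\langle\hat\psi,y-g\rangle|\le kB\tau=\xi$. ∎

### 5.2 Proofs of the Upper Bounds

*Proof of Theorem 2.4.* Run Algorithm 1 with $\delta=\xi=\varepsilon/100$. Fix a task and $\kappa\in\mathcal K$.

**Omniprediction.** Let $q'\in\{p,g\}$ and $\psi^+=\psi^+(g,\succ_{w,\kappa(q')})$. Applying (U1), (5.1) and (U2) in turn,
$$\mathbb E\langle u(\kappa(q')),y\rangle\le\mathbb E\langle\psi^+,y\rangle+\delta\le\mathbb E\langle\psi^+,g\rangle+10\delta\le\mathbb E\,G(g)+14\delta.$$
Applying (L1), (5.1) and (L2),
$$\mathbb E\langle u(g),y\rangle\ge\mathbb E\langle\psi^-(g),y\rangle-\delta\ge\mathbb E\langle\psi^-(g),g\rangle-10\delta\ge\mathbb E\,G(g)-14\delta.$$
So $\kappa(q')$ improves on $g$ by at most $28\delta\le\varepsilon$. Taking $q'=p$ gives omniprediction. Taking $q'=g$ bounds the $\mathsf{CDL}$ of the new predictor.

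**Auditing.** Let $\Gamma=\mathbb E\|g-p\|_1$. This time use the certificates at $p$, and put $\Psi=\psi^+(p,\succ_{w,\kappa(p)})-\psi^-(p)$. Then $\langle\Psi,p\rangle\le8\delta$ and $\|\Psi\|_\infty\le4$. Hence
$$\mathbb E\langle u(\kappa(p))-u(p),y\rangle\le\mathbb E\langle\Psi,y\rangle+2\delta\le\mathbb E\langle\Psi,g\rangle+20\delta\le4\Gamma+28\delta.$$
In the other direction, the sign tests give
$$\Gamma=\mathbb E\langle\mathrm{sign}(g-p),g-p\rangle\le\mathbb E\langle\mathrm{sign}(g-p),y-p\rangle+k\tau\le\mathsf{ECE}(J)+\delta.$$
Thus $\mathsf{CDL}>\varepsilon$ implies $\Gamma>0.18\varepsilon$, while $\mathsf{ECE}\le\varepsilon/10$ implies $\Gamma\le0.11\varepsilon$. A further $O(1/\varepsilon^2)$ samples distinguish these cases with probability $0.95$. ∎

**Remark 5.2 (Query Auditors).** For $\mathsf{VS}$ and discrete predictions, the comparisons and thresholds form a known list of size $\mathrm{poly}(k)$. Use this list as $\mathcal N$, and run only the first round, in which $g=p$. Step 3 then consists of calibration queries. Accept if the algorithm returns.

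A calibrated distribution is accepted. Acceptance implies $\mathsf{CDL}\le\varepsilon$, by the omniprediction argument. The cost is $(k/\varepsilon)^{O(D)}$.

*Proof of Theorem 2.5.* Run Algorithm 1 with the nets for the family containing only the identity, which is pairwise enumerable. This gives (5.1) for $\psi^-$. To handle $\psi^+$, we add tests in each round.

Consider each choice of $q,q'\in\{p,g\}$, $\eta\in H$, a label $i$, labels $j_1,\dots,j_t\ne i$ with $t\le d$, and $\sigma\in\{\pm1\}$. Let $T=\{j_1,\dots,j_t\}$, $\mu=\prod_l\pi_{j_l}(q)$ and $X=\mu\cdot(y_i-g_i)$.

Run the learner for $\mathsf{and}_{i,T}(\mathcal K)$ at accuracy $\tau$, on inputs $q'$ with random $\pm1$ labels of mean $\sigma X$. It returns a $\pm1$-valued hypothesis $h$. Add $\mu$ and $\mu\,h(q')$ as tests. To make failure unlikely, repeat each call and add all the resulting hypotheses.

At termination, every $f\in\mathsf{and}_{i,T}(\mathcal K)$ satisfies
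$$\mathbb E[(2f(q')-1)\sigma X]\le\mathbb E[h(q')\sigma X]+2\tau\le3\tau.$$
Also $|\mathbb EX|\le\tau$. Using both signs gives $|\mathbb E[f(q')X]|\le2\tau$. Every nonzero monomial of $\psi_i^+$ has the form $f(q')\mu$, so
$$|\mathbb E\langle\psi^+,y-g\rangle|\le2kB\tau=2\xi.$$
Thus (5.1) holds, and the proof of Theorem 2.4 applies unchanged. ∎

*Proof of Theorem 2.6.* Take $w=\mathbf 1$, so that $G=\max_iq_i$. We claim that the certificate of Section 4.2 satisfies
$$\langle\psi^+,q\rangle\le G+6\delta(1-G).$$
If $G\le2/3$, this follows from (4.2).

Otherwise, let $s\le1/3$ be the mass ranked above the most likely label. That label and those above it contribute at most $s+G(1-s)^2$. This is at most $G$, because $G(2-s)\ge1$. The remaining labels have $s_i\ge2/3$, so they contribute at most $(3\delta/2)^2(1-G)$. This proves the claim.

Run Algorithm 1 for $\mathcal L_{\rm cls}$ with $\delta=\gamma/12$ and $\xi=\varepsilon/19$. Since (U1) holds with no slack, the claim and (5.1) give, for every $\kappa\in\mathcal K$,
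$$\mathrm{err}(\kappa)\ge(1-\gamma/2)\,\mathbb E[1-G(g)]-9\xi.$$
The argmax tests give $\mathrm{err}(g)\le\mathbb E[1-G(g)]+\xi$. Together these yield $\mathrm{err}(g)\le(1+\gamma)\,\mathrm{err}(\kappa)+19\xi$. ∎

## 6 Lower Bounds

### 6.1 Embedding a Learning Problem

For $T\subseteq[n]$ and $1\le r\le n+1$, let $f_{T,r}(x)=\mathbf 1[\sum_{j\in T}x_j<r]$. By appending the negations of all variables, we may assume that every input has the same known Hamming weight $m$, which grows with $n$. The functions $f_{T,1}$ then include all conjunctions. After variables are duplicated, the functions $f_{T,r}$ include all nonconstant halfspaces with polynomially bounded integer weights.

All our instances have $n$ *feature labels* and two special labels $a,b$. An example $(x,\zeta)$ is mapped to a prediction $p=p(x)$ with $p_a=p_b=\lambda\le1/2$, and to a label
$$y\sim p+\lambda\zeta(e_a-e_b).\tag{6.1}$$
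If $\mathbb E[\zeta\mid x]=0$, the result is perfectly calibrated. Any unused labels receive probability zero.

The query lower bounds rest on the next lemma. It is an instance of Sherstov's pattern matrix method [She11]; related bounds for conjunctions appear in [KS10]. We include the proof.

**Lemma 6.1 (Hidden Conjunctions).** Let $n=2mN$. There is a finite family of distributions $\mu_\omega$ on pairs $(x,\zeta)$ with $|x|=m$ such that:

1. For each $\omega$, some $T$ has $\mathbb E_{\mu_\omega}[\zeta f_{T,1}(x)]\ge1/3$.
2. For any map $p(x)$ as above, distinguishing all the resulting distributions (6.1) from calibrated ones has query cost at least $\frac13N^{\Omega(\sqrt m)}$.

*Proof.* The function $\mathbf 1[\alpha=0]$ on $\{0,1\}^m$ has $1/3$-approximate degree $d_0=\Omega(\sqrt m)$ [NS94]. By linear programming duality, there is $\chi:\{0,1\}^m\to\mathbb R$ with $\sum_\alpha|\chi(\alpha)|=1$ and $\chi(0)\ge1/3$, such that
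$$\chi_A:=\sum_\alpha\chi(\alpha)(-1)^{\sum_{t\in A}\alpha_t}=0\qquad\text{whenever }|A|<d_0.$$

Index the coordinates of $x$ by $[m]\times[N]\times\{0,1\}$. A pair $(l,\sigma)\in[N]^m\times\{0,1\}^m$ encodes the input with ones at the positions $(t,l_t,\sigma_t)$.

For $\omega\in\{0,1\}^{m\times N}$, put $\alpha_t=\omega_{t,l_t}\oplus\sigma_t$. Under $\mu_\omega$, the pair $(l,\sigma)$ has probability $N^{-m}|\chi(\alpha)|$, and $\zeta=\mathrm{sign}\,\chi(\alpha)$. Let $T$ contain the positions $(t,j,1-\omega_{t,j})$. Then $f_{T,1}(x)=\mathbf 1[\alpha=0]$, whose correlation with $\zeta$ is $\chi(0)$. This proves the first claim.

A calibration query $\phi$ has value $\mathbb E_{\mu_\omega}[\zeta h(x)]$, where $h(x)=\lambda(\phi_a(p(x))-\phi_b(p(x)))\in[-1,1]$. Let $\hat h_l(A)$ be the Fourier coefficients of $h(l,\cdot)$. Then
$$\mathbb E_{\mu_\omega}[\zeta h]=\sum_A\chi_A\ \mathbb E_l\Big[\hat h_l(A)\,(-1)^{\sum_{t\in A}\omega_{t,l_t}}\Big].$$
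View this as a function of $\omega$. Its Fourier coefficient at $\{(t,l_t):t\in A\}$ is $\chi_AN^{-|A|}\,\mathbb E[\hat h_l(A)\mid l_A]$. Since $|\chi_A|\le1$, Parseval's identity and Jensen's inequality give
$$\mathbb E_\omega\big(\mathbb E_{\mu_\omega}[\zeta h]\big)^2\le\sum_{|A|\ge d_0}N^{-|A|}\,\mathbb E_l\,\hat h_l(A)^2\le N^{-d_0}.$$

So zero is a valid answer to the query for all but a fraction $N^{-d_0}/\tau^2$ of the $\omega$. Zero is always valid for a calibrated distribution, so the algorithm accepts all-zero answers with probability at least $2/3$.

Now choose $\omega$ at random, and answer zero whenever that is valid. An algorithm making $M$ queries accepts with probability at least $2/3-MN^{-d_0}/\tau^2$. This must be at most $1/3$, so $M/\tau^2\ge N^{d_0}/3$. ∎

### 6.2 Only Matroids Are Tractable

*Proof of Theorem 2.7.* Suppose $\mathcal I$ is a matroid of rank $r$. The constraint on labels is obtained from it by deleting elements and adding parallel ones. It is therefore a matroid of rank at most $r$, and Theorem 2.4 and Remark 5.2 apply.

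Suppose $\mathcal I$ is not a matroid, and take $C,a,b,c$ from Fact 3.1. Use one label for each category in $C\cup\{a,b\}$, and put all other labels in category $c$. A feasible shortlist has at most one label from category $c$. If it contains $C$, then it is contained in $C+a$ or in $C+b+j$ for some label $j$ of category $c$.

Let $w=\mathbf 1$ and $\lambda=1/(3|C|+3)$. Use (6.1) with
$$p_i=3\lambda\ \ (i\in C),\qquad p_a=p_b=\lambda,\qquad p_j=\lambda x_j/m\ \ (j\text{ a feature}).$$
A feasible set that misses a member of $C$ has predicted mass at most $3\lambda|C|$. Hence $S(p)=C+b+j$ for some $j$ with $x_j=1$.

Fix $f=f_{T,1}$. Some $\kappa\in\mathsf{VS}$ has the following scores before normalization:

| Label | in $C$ | $a$ | $b$ | feature $j\in T$ | feature $j\notin T$ |
|---|---|---|---|---|---|
| Score | $10$ | $3$ | $1$ | $3x_j$ | $x_j$ |

Its best response also contains $C$, since the labels outside $C$ contribute at most $7$.

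If $f(x)=0$, the best response is $C+b+j$ with $x_j=1$. This has the same expected payoff as $S(p)$. If $f(x)=1$, the best response is $C+a$, which gains $2\lambda\zeta-\lambda/m$. Therefore
$$\mathsf{CDL}_{\mathcal L_{\mathcal I},\mathsf{VS}}\ge2\lambda\,\mathbb E[\zeta f(x)]-\lambda/m.$$

For $m>1/\gamma$, a $(\lambda\gamma)$-auditor is thus a $\gamma$-refuter for conjunctions. Fact 3.3 gives the consequence for learning. For the query bound, take $\gamma=1/3$ and apply Lemma 6.1 with $N=2$ and $m=\lfloor(k-|C|-2)/4\rfloor$. ∎

### 6.3 The Exponent for Classification Is Optimal

*Proof of Theorem 2.8.* Let $m=\lfloor1/(3\varepsilon)\rfloor-3$ and $N=\lfloor(k-2)/(2m)\rfloor$. The hypotheses give $m=\Theta(1/\varepsilon)$ and $N\ge\varepsilon k$.

Let $p$ be uniform on $a$, $b$ and the $m$ features with $x_j=1$, so that $\lambda=1/(m+2)$. Number the features first. Then $p$ selects a feature label, and its accuracy is $\lambda$.

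Now multiply the probabilities of the labels in $T$ by $3$, and that of $a$ by $2$. The rescaled predictor selects $a$ when $f_{T,1}(x)=1$. Otherwise it selects a feature with $x_j=1$. On the distributions of Lemma 6.1, its gain is
$$\lambda\,\mathbb E[\zeta f_{T,1}(x)]\ge\lambda/3>\varepsilon.$$
That lemma now gives the bound. ∎

## 7 Relation to Weight-Restricted Calibration

*Proof of Theorem 2.9.* **Part 1.** Fix $\xi\in(0,1/5]$. Let $x$ be a uniform bit, let the label be $y=1+x$, and set
$$p=\Big(\tfrac{1-\xi}2,\ \tfrac{1-\xi}2,\ \xi x,\ \xi(1-x)\Big).$$
With unit costs, some vector scaling selects label $1$ when $x=0$ and label $3$ when $x=1$. This gives $\mathsf{CE}\ge(1-\xi)/4\ge1/5$.

For any costs and any vector scaling, the relative order of labels $1$ and $2$ does not depend on $x$. The payoff is therefore at most $W/2$, where $W=\max(w_1,w_2)$. If $W(1-\xi)/2>\xi$, then $p$ itself earns $W/2$. Otherwise $W/2\le\xi/(1-\xi)$. Hence $\mathsf{CDL}\le2\xi$.

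**Parts 2 and 3.** Use (6.1) with
$$\lambda=\frac13,\qquad p_j=\frac{1+x_j}{3(n+m)}\ \ (j\text{ a feature}).\tag{7.1}$$
Consider the top-$r$ task with $w_b=0$ and all other costs equal to $1$. Choose a vector scaling whose scores before normalization are $3$ for $a$, $2(1+x_j)$ for features in $T$, and $1+x_j$ for the other features.

The labels above $a$ are exactly the $j\in T$ with $x_j=1$. So $a$ is selected exactly when $f_{T,r}(x)=1$, and
$$\mathbb E\langle u(\kappa(p)),y-p\rangle=\tfrac13\,\mathbb E[\zeta f_{T,r}(x)].$$
Taking $r=1$ and applying Lemma 6.1 with $N=2$ proves part 2.

An algorithm as in part 3 would give a $1/4$-refuter for the functions $f_{T,r}$. Suppose one such function $f$ has error at most $1/10$, so that $\mathbb E[\zeta(2f-1)]\ge0.8$. If $|\mathbb E\zeta|\ge0.3$, a constant predicts $\zeta$ with constant advantage. Otherwise $\mathbb E[\zeta f]\ge1/4$, and Fact 3.3 gives a predictor with inverse-polynomial advantage. This contradicts Fact 3.4. ∎

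In these instances, the competitor uses what it learns from the features only to withdraw label $a$. That reveals miscalibration but does not by itself earn a higher payoff. If the competitor can instead exchange $a$ for $b$, the hardness carries over to $\mathsf{CDL}$. A non-matroid constraint permits this exchange, and so does full matrix scaling.

**Proposition 7.1 (Matrix Scaling).** Let $\mathcal K$ consist of the maps $p\mapsto\mathrm{softmax}(W\log p+c)$ on positive predictions. Under the random XOR assumption, there is no polynomial-time $(1/7)$-auditor relative to $\mathcal K$, even for the 0-1 loss alone.

*Proof.* Use (7.1) and number $b$ first, so that $p$ selects $b$. Each $\log p_j$ is a nonconstant affine function of $x_j$. Matrix scaling can therefore give logit $r-\frac12-\sum_{j\in T}x_j$ to $a$, logit $0$ to $b$, and logit $-1$ to every feature.

This post-processing selects $a$ when $f_{T,r}(x)=1$, and selects $b$ otherwise. It gains $\frac23\mathbb E[\zeta f_{T,r}(x)]$. A $(1/7)$-auditor is thus a $1/4$-refuter, which was ruled out above. ∎
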